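# Private Outlier Removal by Rounding Convex Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimation algorithms typically find a *witness*: a large subset of a corrupted sample whose moments are bounded in every direction. We show that the witness itself can be computed privately. Our polynomial-time algorithm tells each individual whether their point is kept, and the answers given to everyone else are $(\epsilon,\delta)$-differentially private in that individual's data. On every input, with high probability, it either rejects or keeps a certifiably subgaussian set. On an $\eta$-corrupted sample it keeps all but an $O(\eta)$ fraction of the points. It needs no condition-number assumption, and its sample size exceeds the non-private one by a factor of $\mathrm{polylog}(n/\delta)/\epsilon^2$.

There are two main consequences. First, *any* mechanism that is private on certifiably subgaussian datasets extends in polynomial time to one that is private on all datasets, with its output on clean samples unchanged. Second, the filter can be *published*. From $\widetilde O(d^k/\epsilon^2)$ samples, an algorithm satisfying ordinary differential privacy outputs a polynomial inequality that cuts out a witness for moments of order $2k$.

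The filter comes from a general rounding theorem. It applies to every convex relaxation in which a point can be discarded at unit cost, and its overhead does not depend on the dimension or the number of constraints.

## 1 Introduction

We study how to delete outliers from a high-dimensional dataset under differential privacy (DP). Without privacy, this is the central step of algorithmic robust statistics. Given $y_1,\dots,y_n\in\mathbb R^d$, of which an $\eta$ fraction are adversarial, one finds a large subset with bounded directional moments. Ordinary estimators can then be run on this witness.

Privacy obstructs this two-step plan. In high dimension an outlier need not look unusual on its own, so whether one point is deleted depends on all the others. Changing a single point can change many decisions. Indeed, running a private algorithm after a data-dependent filter can destroy its guarantee [DSC+24].

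Kothari, Manurangsi and Velingker [KMV22] showed how to stabilize the fractional weights computed by a sum-of-squares (SoS) relaxation, and used them to release noisy moments. In their approach the weights stay secret, and each statistic needs its own noise mechanism. They also point out that it seems difficult to show that the relaxation yields a witness on worst-case inputs. Later work obtained sharper estimators, but still argues privacy for one final parameter at a time.

**This work.** We privatize the outlier removal step itself. The set of retained indices cannot be DP in the ordinary sense, because a wild point must be deleted. The most one can ask is that an individual's data leak only through their own bit, which is *joint* differential privacy [KPRU14]. We achieve this with nearly the non-private number of samples. Robustness and worst-case privacy can then be handled once, before the downstream task is chosen.

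### 1.1 Our Results

Datasets $Y,Y'$ are *$i$-adjacent* if they agree outside position $i$. We call $Y$ an *$\eta$-corruption* of $X$ if they differ in at most $\eta n$ positions. For $W\subseteq[n]$, write $Y_W=(y_j)_{j\in W}$. A distribution or point set with mean $\mu$ is *$2k$-certifiably $C$-subgaussian* if
$$(Ck)^k\big(\mathbb E\langle y-\mu,v\rangle^2\big)^k-\mathbb E\langle y-\mu,v\rangle^{2k}$$
is a sum of squares in $v$.

**Definition 1.1 (Private filter).** A *filter* maps a dataset to a set $W\subseteq[n]$ or rejects by returning $\bot$. It is *$(\epsilon,\delta)$-jointly private* if, for every $i$ and all $i$-adjacent inputs, the two laws of $W\setminus\{i\}$ are $(\epsilon,\delta)$-indistinguishable. Here $\bot\setminus\{i\}=\bot$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and
$$r=\left\lceil c_0\,\epsilon^{-2}\log(1/\delta)\log(n/\delta)\right\rceil,\qquad m=n/r,$$
where $c_0$ is a large absolute constant. We assume that $r$ divides $n$. Coordinates are integers of magnitude at most $2^B$, which by affine invariance covers any fixed-point grid. The parameter $B$ affects only the running time.

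**Theorem 1.2 (Private witnesses).** Fix $k\ge2$ and $C\ge1$. There are $\eta_0>0$ and $m_0$, depending only on $C$ and $k$, such that for all $\eta\le\eta_0$ and $m\ge m_0$ there is a filter that runs in time $(Bnd)^{O(k)}$ and has the following guarantees.

1. **Privacy:** It is $(\epsilon,\delta)$-jointly private.
2. **Witness:** On *every* input, with probability at least $1-\delta$, either it rejects, or $Y_W$ is $2k$-certifiably $52C$-subgaussian and $|W|\ge n-O(\eta n+kr)$.
3. **Utility:** Suppose that $m$ i.i.d. samples from $\mathcal D$ form a $2k$-certifiably $C$-subgaussian set with probability at least $1-\beta$. Let $X\sim\mathcal D^n$. On any $\eta$-corruption of $X$, the filter rejects with probability at most $40\beta+\delta$. On $X$ itself, it outputs $W=[n]$ with probability at least $1-25n\beta-\delta$.

Thus $m$ is the sample size at which a witness exists without privacy, and the cost of privacy is the factor $r$. For subgaussian distributions, $m=\widetilde O(d^k)$ suffices (Lemma 3.6). The notation $\widetilde O$ hides polylogarithmic factors and factors depending on $C$ and $k$.

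**Extending private mechanisms.** Call two partial datasets *adjacent* if they coincide after one index is deleted from both. A mechanism is *$(\epsilon_0,\delta_0)$-DP on a class $\mathcal P$* if its outputs on adjacent members of $\mathcal P$ are $(\epsilon_0,\delta_0)$-indistinguishable.

**Theorem 1.3 (Efficient extension).** Let $\mathcal P$ be the class of $2k$-certifiably $52C$-subgaussian partial datasets with at least $n/2$ points. Let $\mathcal M$ be any mechanism that is $(\epsilon_0,\delta_0)$-DP on $\mathcal P$, with $\epsilon_0\le1$. Then running the filter of Theorem 1.2 and outputting $\mathcal M(Y_W)$, or $\bot$ upon rejection, is $(\epsilon_0+\epsilon,\ \delta_0+7\delta)$-DP on all datasets.

The mechanism is called once, as a black box, and its output space is arbitrary. On a clean sample, with high probability, it receives the entire sample. On a corrupted sample, it receives a witness that is close to the clean sample in total variation.

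**Publishing the filter.** The rule that separates inliers from outliers can also be released under ordinary DP.

**Theorem 1.4 (Public witnesses).** In the setting of Theorem 1.2, after adjusting $\eta_0$ and $m_0$, let $n\ge\widetilde O(d^k/\epsilon^2)$. There is an $(\epsilon,\delta)$-DP algorithm, running in time $(Bnd)^{O(k)}$, that either rejects or outputs an affine subspace $L$ and a polynomial $p$ of degree $2k$. On every input, with probability at least $1-\delta$, either it rejects, or the set
$$W=\{j:\ y_j\in L,\ p(y_j)\le1/4\}$$
is $2k$-certifiably $O(C)$-subgaussian and omits at most $O(\eta n)+\widetilde O(d^k/\epsilon+1/\epsilon^2)$ points. On corrupted samples as in Theorem 1.2, it rejects with probability at most $40\beta+\delta$.

**Other witness properties.** Theorem 1.2 is an instance of a rounding theorem for general convex relaxations (Theorem 4.3). Here is a second instance.

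**Theorem 1.5 (Arbitrary test functions).** Let $\mathcal F$ be any family of functions from the data universe to $[0,2^B]$. Suppose an oracle maximizes nonnegatively weighted sums $\sum_j w_jf(z_j)$ over $f\in\mathcal F$. For $\eta\le1/80$ and $m\ge60$, there is an $(\epsilon,\delta)$-jointly private filter running in oracle polynomial time. On every input, with probability at least $1-\delta$, it either rejects or outputs $W$ with
$$|W|\ge n-O(\eta n+r),\qquad \sup_{f\in\mathcal F}\frac1n\sum_{j\in W}f(y_j)\le2.$$
The utility guarantee of Theorem 1.2 holds whenever $m$ samples satisfy $\sup_f\frac1m\sum_jf(x_j)\le1$ with probability at least $1-\beta$.

For centered isotropic subgaussian data, this gives a private spectral filter with $\widetilde O(d/\epsilon^2)$ samples. For the $s$-sparse semidefinite relaxation of [BDLS17], it gives a filter with $\widetilde O(s^2/\epsilon^2)$ samples, which can be far fewer than $d$.

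**Applications.** To illustrate Theorem 1.3, we apply it to an existing mechanism that has no robustness of its own.

**Corollary 1.6.** Let $\mathcal D$ be $2k$-certifiably $C$-subgaussian for every $k$, with mean $\mu$ and covariance $\Sigma$. Fix $k\ge2$ and a sufficiently small $\eta$. Given an $\eta$-corruption of $\widetilde O((d^k+d/\alpha^2)/\epsilon^2)$ samples, a polynomial-time $(\epsilon,\delta)$-DP algorithm outputs, with probability at least $0.9-O(\delta)$:

- an estimate of $\mu$ with Mahalanobis error $O(\sqrt{Ck})\,\eta^{1-1/2k}+\alpha$;
- an estimate of $\Sigma$ with multiplicative spectral error $O(Ck)\,\eta^{1-1/k}+\alpha$.

For comparison, [KMV22] use $\widetilde\Omega(d^{4k})$ samples, and their error has $C+O(\log(1/\delta)/\epsilon)$ in place of $C$.

**Discussion.** We do not prove that the factor $1/\epsilon^2$ is necessary. We also lose a constant factor in the subgaussian parameter, so Corollary 1.6 does not recover the $\widetilde O(\eta)$ error known for Gaussians [HKMN23].

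### 1.2 Related Work

**Private robust estimation.** The closest work is [KMV22]. We take three ideas from it: minimizing a squared norm over the relaxation, discarding the changed point at the cost of one unit of outlier budget, and using estimate-dependent noise. Strong convexity is also used to privatize semidefinite programs in [CCd+23]. Reductions from robust to private estimation appear in [AL22, HKMN23, AUZ23], and black-box evaluation of statistics is studied in [SS26]. These methods release a parameter, not a cleaned dataset.

**Private filters.** Liu, Kong, Kakade and Oh [LKKO21] privatize an iterative spectral filter, using a known covariance bound and about $d^{3/2}$ samples. FriendlyCore [TCK+22] extends mechanisms that are private under a pairwise closeness condition, and is the nearest precedent for Theorem 1.3. Its condition does not detect outliers that are visible only collectively. Brown, Hopkins and Smith [BHS23] stabilize a leverage-score filter that tolerates about $\log(1/\delta)/\epsilon$ outliers. Our averaging over budgets resembles their averaging over thresholds.

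**Extension theorems.** Borgs, Chayes, Smith and Zadik [BCSZ18] showed that every pure DP mechanism extends from any subset of inputs, but their construction is not efficient. Chen, Sridharan and Steurer [CSS26] give an extension lemma that uses a dominating reference distribution. They also privately sample linear sketches of convex relaxations. Section 7 sketches a different object, the square root of a dual solution, and is influenced by the matrix-exponential outlier scores of [DHL19].

**Joint privacy and subsampling.** The jointly private convex programming algorithms of [HHRW16, HZ18] have a cost polynomial in the number of constraints. The matching lower bound in [HZ18] gives agents exponentially many options, whereas our individuals have two. Averaging over subsamples is a standard source of stability [NRS07, DF18, SBW24].

## 2 Technical Overview

**Stability in $\ell_2$ is enough.** Strong convexity lets one changed point move the optimal weights by $O(1)$ in $\ell_2$. This still allows a movement of order $\sqrt n$ in $\ell_1$, so following the filter with a group-privacy argument would be too costly. We therefore make no attempt to keep individual decisions fixed. If the weights moved by much less than $1$ in $\ell_2$, we could add small Gaussian noise to each one and threshold. The decisions would then have nearly the same joint law on adjacent inputs, even if many of them change under every coupling.

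**Shrinking the sensitivity.** We solve the relaxation on random subsamples of rate $1/r$, and give each point its average weight over the subsamples that contain it. A changed point appears in a $1/r$ fraction of these subsamples. Each time, it moves the weights by $O(1)$ in $\ell_2$. This brings the squared sensitivity of all the other scores together down to $O(1/r)$.

**Witnesses on worst-case inputs.** Subgaussianity compares a high moment with a variance. In the worst case, different subsamples might have unrelated variances. Our relaxation therefore searches for an SoS proof that the weighted high moment is bounded by the variance of *every* large subset. This is a linear condition on the weights. In the analysis we choose that subset to be the part of the subsample that survives the filter, so all subsamples are compared with one common covariance.

**From secret to public witnesses.** Theorem 1.3 lets us publish a preconditioner. At a known scale, outliers are identified by a dual pseudo-moment matrix $P$. Entropy regularization makes $\sqrt P$ stable in Frobenius norm. Logarithmically many Gaussian samples with covariance $P+\rho^{-2}I$, for a suitable $\rho$, are then private. They also reveal every outlier score up to a constant factor.

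## 3 Preliminaries

We treat Gaussian sampling, and linear algebra on Gaussian samples, as exact. Errors in solving convex programs are handled in Appendix A.

### 3.1 Differential Privacy

**Fact 3.1 (Gaussian mechanism [DR14]).** If $\|x-x'\|_2\le\Delta$, then adding $N(0,\sigma^2I)$ with $\sigma\ge\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes $x$ and $x'$ $(\epsilon,\delta)$-indistinguishable.

If $x,x'$ are random and the distance bound fails with probability $\delta'$, averaging gives the same conclusion with $\delta+\delta'$ in place of $\delta$.

**Fact 3.2 (Gaussian sampling [AKT+23]).** Let $A,A'\succeq0$ have the same range, and let $N\ge\log(1/\delta)$. Suppose that on this range
$$\|A^{-1/2}(A'-A)A^{-1/2}\|_F\le c\epsilon/\sqrt{N\log(1/\delta)},$$
where $c$ is a small absolute constant. Then the empirical second-moment matrices of $N$ samples from $N(0,A)$ and from $N(0,A')$ are $(\epsilon,\delta)$-indistinguishable.

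### 3.2 Sums of Squares and Certifiable Subgaussianity

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares.

**Lemma 3.3.** If $f,g$ are sums of squares and $\lambda>0$, then
$$fg^{k-1}\preceq\lambda g^k+\lambda^{1-k}f^k,\tag{1}$$
$$kfg^{k-1}\preceq f^k+(k-1)g^k,\tag{2}$$
$$(f+g)^{k-1}\preceq e f^{k-1}+k^{k-1}g^{k-1}.\tag{3}$$

*Proof.* Each inequality holds for nonnegative reals, so each difference is a binary form $F$ that is nonnegative on the positive quadrant. Then $F(x^2,y^2)$ is a nonnegative binary form, and hence a sum of squares. Averaging over the signs of $x$ and $y$ writes $F(f,g)$ as a sum of terms $f^ag^bG(f,g)^2$, with $a,b\in\{0,1\}$ and $G$ a form. ∎

Put $\hat y=(y,1)\in\mathbb R^D$, where $D=d+1$, and $q_y(v)=\langle\hat y,v\rangle^2$. Call a distribution or point set *$H$-bounded* if $\mathbb E\,q_y^k\preceq H^k(\mathbb E\,q_y)^k$.

**Lemma 3.4.** For $C\ge1$, a $2k$-certifiably $C$-subgaussian distribution is $4Ck$-bounded. Conversely, an $H$-bounded distribution is $2k$-certifiably $(H/k)$-subgaussian.

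*Proof.* Write $\langle\hat y,v\rangle=\ell+c$, where $c$ is its mean. Then
$$\mathbb E(\ell+c)^{2k}\preceq4^k(\mathbb E\ell^{2k}+c^{2k})\preceq(4Ck)^k(\mathbb E\ell^2+c^2)^k.$$
For the converse, substitute $(v,-\langle\mu,v\rangle)$ for $v$. ∎

**Fact 3.5 ([KS17]).** Suppose two $2k$-certifiably $C$-subgaussian distributions are at total variation distance $\gamma\le\gamma_0(C,k)$. Then their means are within Mahalanobis distance $O(\sqrt{Ck})\gamma^{1-1/2k}$, and their covariances agree up to a spectral factor $1\pm O(Ck)\gamma^{1-1/k}$.

**Lemma 3.6.** If $\mathcal D$ is certifiably $C$-subgaussian at every order, then $m\ge\widetilde O(d^k)$ samples are $2k$-certifiably $16C$-subgaussian with probability at least $1-\beta$. Here $\widetilde O$ also hides powers of $\log(1/\beta)$.

*Proof.* Change coordinates so that $\mathbb E\,\hat y\hat y^\top=I$ on its range. With probability $1-\beta/2$, all samples satisfy $\|\hat y\|^2=O(Cd\log(dm/\beta))$. Let $\phi=\hat y^{\otimes k}$, and apply the matrix Chernoff bound [Tro12] to the points truncated at this norm. With probability $1-\beta/2$, the empirical averages satisfy
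$$\mathbb E_X\hat y\hat y^\top\succeq I/2,\qquad \mathbb E_X\phi\phi^\top\preceq2(\mathbb E\phi\phi^\top+I).$$
Hence $\mathbb E_Xq^k\preceq4(4Ck)^k\|v\|^{2k}\preceq(16Ck)^k(\mathbb E_Xq)^k$. Now use Lemma 3.4. ∎

By [DHPT25], the hypothesis holds, with $C$ changed by a constant factor, for every distribution that is subgaussian after whitening.

## 4 Private Rounding of Convex Relaxations

### 4.1 Relaxations

We describe solutions by outlier weights $u$, where $u_j=1$ means that point $j$ is discarded.

**Definition 4.1.** A *relaxation* assigns a possibly empty convex set $R_t(Z)\subseteq\{u\in[0,1]^m:\|u\|_1\le t\}$ to each dataset $Z$ of size $m$ and each integer $t\ge0$. It must satisfy two conditions.

- **Monotonicity:** $R_t(Z)\subseteq R_{t+1}(Z)$.
- **Discarding:** If $Z,Z'$ are $i$-adjacent and $u\in R_t(Z)$, then resetting $u_i$ to $1$ gives a point of $R_{t+1}(Z')$.

Let $\mathrm{Pot}_t(Z)=\inf\{\|u\|_2^2:u\in R_t(Z)\}$. A *solver* is a deterministic algorithm that, given $(Z,t)$, either fails or returns $u\in R_{t+1}(Z)$ with $\|u\|_2^2\le\mathrm{Pot}_t(Z)+10^{-4}$. It may fail only when $R_t(Z)$ is empty.

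The usual SoS programs with Boolean inlier variables satisfy both conditions, by the adjacent pseudo-distribution argument of [KMV22].

Fix an integer $T\ge60$. Let $u^t(Z)$ be the solver's output, or $0$ if it fails. Let $f^t(Z)$ be the indicator of failure. Write $u(Z)$ and $f(Z)$ for their averages over $t\in\{T+1,\dots,2T\}$.

Split $[n]$ into $m$ fixed blocks of size $r$. A random *transversal* $S=(S_1,\dots,S_m)$ picks one uniform index from each block, independently. For an index $j$ in block $g$, define
$$\bar f=\mathbb E\,f(Y_S),\qquad \bar u_j=\mathbb E[u_g(Y_S)\mid S_g=j].$$
For the analysis, let $x_g(S,t)=1-f^t(Y_S)-u^t_g(Y_S)$. This is the inlier weight when the solver succeeds, and $0$ when it fails. Let $\bar x_j=\mathbb E_{S,t}[x_g(S,t)\mid S_g=j]$.

### 4.2 The Filter

> **Algorithm 4.2 (Private Filter).**
>
> 1. **Scoring:** Estimate $(\bar f,\bar u)\in\mathbb R^{n+1}$ by sampling pairs $(S,t)$, to $\ell_2$ error $1/\sqrt r$ with failure probability $\delta/10$.
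> 2. **Noise Addition:** Add independent $N(0,\sigma^2)$ noise to each coordinate, where $\sigma=10\sqrt{2\ln(2.5/\delta)}/(\epsilon\sqrt r)$. Call the result $(\tilde f,\tilde u)$.
> 3. **Rounding:** Reject if $\tilde f>1/10$. Otherwise output $W=\{j:\tilde u_j\le1/10\}$.

By Hoeffding's inequality, Step 1 needs $O(n^2r\log(n/\delta))$ solver calls.

**Theorem 4.3 (Private rounding).** For every relaxation, Algorithm 4.2 is $(\epsilon,\delta)$-jointly private. On every input, the following hold with probability at least $1-\delta$.

- **(a)** Unless it rejects, $|W|\ge n-41rT$ and $\bar x_j\ge13/20$ for every $j\in W$.
- **(b)** If $R_T(Y_S)\ne\emptyset$ for at least $95\%$ of transversals, it does not reject.
- **(c)** If, for every $j$, at least $96\%$ of the transversals through $j$ have $0\in R_T(Y_S)$, then $W=[n]$.

### 4.3 Privacy Analysis

**Lemma 4.4 (Stability).** If $Z,Z'$ are $i$-adjacent, then
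$$\sum_{g\ne i}(u_g(Z)-u_g(Z'))^2\le50,\qquad |f(Z)-f(Z')|\le3/T.$$

*Proof.* Write $\mathrm{Pot}_t=\mathrm{Pot}_t(Z)$, and let $t_0$ be the first level at which $R_t(Z)$ is nonempty. By discarding, the corresponding level for $Z'$ is within one of $t_0$. So both solver runs fail for $t\le t_0-3$, and both succeed for $t\ge t_0+1$. Only three levels remain, which proves the bound on $f$. At each of these levels,
$$\|u^t(Z)-u^t(Z')\|_2^2\le2(2T+1)\le6T.$$

Now take $t\ge t_0+1$. Put $a=u^t(Z)$, and let $b$ be $u^t(Z')$ with coordinate $i$ reset to $1$. Both vectors lie in $R_{t+2}(Z)$. Discarding also gives $\mathrm{Pot}_t(Z')\le\mathrm{Pot}_{t-1}+1$. Therefore
$$\|a\|_2^2\le\mathrm{Pot}_{t-1}+1,\qquad\|b\|_2^2\le\mathrm{Pot}_{t-1}+3.$$
The midpoint of $a$ and $b$ lies in $R_{t+2}(Z)$, so the parallelogram law gives
$$\|a-b\|_2^2\le4(\mathrm{Pot}_{t-1}-\mathrm{Pot}_{t+2})+8.$$
The potentials are nonincreasing in $t$, and a finite $\mathrm{Pot}_t$ lies in $[0,t]$. Summing over these levels in $(T,2T]$ telescopes to at most $4\cdot3\cdot2T+8T=32T$. The three exceptional levels add at most $18T$. Dividing by $T$ and using convexity of the squared norm proves the lemma. ∎

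**Lemma 4.5 (Sensitivity of the scores).** If $Y,Y'$ are $i$-adjacent, then
$$\sum_{j\ne i}(\bar u_j-\bar u'_j)^2\le50/r,\qquad |\bar f-\bar f'|\le3/(Tr).$$

*Proof.* Let $h$ be the block containing $i$. Only transversals with $S_h=i$ see the change, which gives the second bound. It also shows that the other scores in block $h$ are unchanged.

Put $\Delta_g(S)=u_g(Y_S)-u_g(Y'_S)$. For $j$ in a block $g\ne h$,
$$\bar u_j-\bar u'_j=\tfrac1r\,\mathbb E[\Delta_g(S)\mid S_g=j,\ S_h=i].$$
By Jensen's inequality, the sum of the squares over block $g$ is at most $\frac1r\mathbb E[\Delta_g(S)^2\mid S_h=i]$. Sum over $g\ne h$ and apply Lemma 4.4. ∎

### 4.4 Proofs of Theorems 4.3 and 1.5

*Proof of Theorem 4.3.* Delete the coordinate $\bar u_i$ from the vectors estimated on two $i$-adjacent inputs. By Lemma 4.5, what remains differs by at most $10/\sqrt r$, except with probability $\delta/5$. The set $W\setminus\{i\}$ is a function of these coordinates after noise addition. Fact 3.1 therefore proves joint privacy.

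By the choice of $r$, with probability $1-\delta$ every coordinate of $(\tilde f,\tilde u)$ is within $1/20$ of $(\bar f,\bar u)$. Assume this holds.

For (a), every removed index has $\bar u_j>1/20$, while
$$\sum_j\bar u_j=r\,\mathbb E\|u(Y_S)\|_1\le r(2T+1).$$
So at most $41rT$ indices are removed. Resampling $S_g$ changes one point of $Y_S$, so Lemma 4.4 gives $\mathbb E[f(Y_S)\mid S_g=j]\le\bar f+3/T$. For $j\in W$, it follows that
$$\bar x_j\ge1-\left(\tfrac3{20}+\tfrac1{20}\right)-\tfrac3{20}=\tfrac{13}{20}.$$

The hypothesis of (b) gives $\bar f\le1/20$. Under the hypothesis of (c), the solver returns a vector of norm at most $0.01$ on $96\%$ of the transversals through $j$. Hence every $\bar u_j\le1/20$ as well. ∎

**Lemma 4.6 (Utility).** Call some datasets of size $m$ *good*. Suppose that $\mathbf 1_O\in R_T(Z)$ whenever $|O|\le T$ and $Z$ agrees with a good dataset outside $O$. If $T\ge40\eta m$ and $m$ samples from $\mathcal D$ are good with probability at least $1-\beta$, then the utility guarantee of Theorem 1.2 holds.

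*Proof.* Every fixed transversal of $X$ is an i.i.d. sample. By Markov's inequality, with probability $1-40\beta$, at most a $1/40$ fraction of them are not good. For any corruption, a random transversal contains at most $\eta m$ changed points in expectation. So at most a $1/40$ fraction contain more than $T$. Now apply (b).

For each $j$, the probability that more than $4\%$ of the transversals through $j$ are not good is at most $25\beta$. A union bound and (c) give the claim for uncorrupted data. ∎

*Proof of Theorem 1.5.* Take $T=\max\{60,\lceil40\eta m\rceil\}\le m$. Let $R_t(Z)$ consist of the $u\in[0,1]^m$ with $\|u\|_1\le t$ and
$$\sup_{f\in\mathcal F}\frac1m\sum_j(1-u_j)f(z_j)\le1+\frac t{10m}.$$
This is a relaxation because the test functions are nonnegative. Appendix A gives a solver, and Lemma 4.6 gives utility. By (a), every $f\in\mathcal F$ satisfies
$$\frac{13}{20}\cdot\frac1n\sum_{j\in W}f(y_j)\le\mathbb E_{S,t}\,\frac1m\sum_gx_g(S,t)f(y_{S_g})\le1+\frac{2T+1}{10m}\le1.3.\qquad∎$$

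## 5 Private Witnesses for Certifiably Subgaussian Distributions

Set
$$H=4Ck,\qquad\lambda=4H^{k/(k-1)},\qquad s=\left\lfloor\frac m{4\lambda}\right\rfloor,\qquad T=\max\{60,k,\lceil40\eta m\rceil\}.$$
Choose $\eta_0=\Theta(1/\lambda)$ and $m_0=\Theta(k\lambda)$ so that $s\ge300T$.

### 5.1 The Constraint System

We use indeterminates $v\in\mathbb R^D$ and $a_1,\dots,a_m$, modulo the relations $a_j^2=a_j$. Let $V_\ell$ be the span of the monomials $a^Iv^\nu$ with $|I|\le\ell$ and $|\nu|=k$. Let $\mathsf S_\ell$ be the cone of sums of squares of elements of $V_\ell$.

For a dataset $Z$, write $q_j=q_{z_j}$ and
$$Q_a=\frac1m\sum_ja_jq_j,\qquad h_t=s-t-\sum_j(1-a_j).$$
Let $\Theta$ be the sum of the squares of the basis monomials of $V_k$. Let $\tau>0$ be a numerical slack with polynomially many bits, to be fixed below.

> **Constraint system.** $R_t(Z)$ consists of all $u\in[0,1]^m$ with $\|u\|_1\le t$ and
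> $$(2HQ_a)^k-\frac1m\sum_j(1-u_j)q_j^k+t\tau\Theta\ \in\ \mathsf S_k+h_t\mathsf S_0.\tag{4}$$

Informally, (4) certifies that the weighted $2k$-th moment is controlled by the second moment of every subset that omits at most $s-t$ points.

**Lemma 5.1.** This system is a relaxation.

*Proof.* Condition (4) is convex in $u$. Monotonicity follows from $h_t=h_{t+1}+1$.

For discarding, substitute $a_i=0$ in (4). This turns $h_t$ into $h_{t+1}+(1-a_i)$. Since $(1-a_i)\mathsf S_0\subseteq\mathsf S_k$, the substituted polynomial lies in $\mathsf S_k+h_{t+1}\mathsf S_0$.

To obtain the polynomial for $Z'$ at level $t+1$, we add $a_iq_{z_i'}/m$ inside $Q_a$, remove the term $-(1-u_i)q_i^k/m$, and replace the slack by $(t+1)\tau\Theta$. Each of these changes adds an element of $\mathsf S_k$. ∎

**Lemma 5.2 (Feasibility).** If $Z$ agrees with an $H$-bounded dataset $X$ outside a set $O$ with $|O|\le T$, then $\mathbf 1_O\in R_T(Z)$.

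*Proof.* In this proof, $\preceq$ means that the difference lies in $\mathsf S_k+h_T\mathsf S_0$. Put $p_j=q_{x_j}$ and $Q_*=\frac1m\sum_jp_j$. Let $a'_j=a_j$ for $j\notin O$, and $a'_j=0$ for $j\in O$. Using (1),
$$\begin{aligned}
Q_*^k&\preceq Q_aQ_*^{k-1}+\frac1m\sum_j(1-a'_j)\,p_jQ_*^{k-1}\\
&\preceq Q_aQ_*^{k-1}+\frac\lambda m\Big(T+\sum_j(1-a_j)\Big)Q_*^k+\frac{\lambda^{1-k}}m\sum_jp_j^k\\
&\preceq Q_aQ_*^{k-1}+\Big(\frac{\lambda s}m+\lambda^{1-k}H^k\Big)Q_*^k.
\end{aligned}$$
The last step uses $T+\sum_j(1-a_j)=s-h_T$ and the $H$-boundedness of $X$.

The final coefficient is at most $1/2$, so $Q_*^k\preceq2Q_aQ_*^{k-1}$. By (2), this gives $Q_*^k\preceq(2Q_a)^k$. Hence
$$\frac1m\sum_{j\notin O}q_j^k\preceq H^kQ_*^k\preceq(2HQ_a)^k.\qquad∎$$

### 5.2 Witnesses on Worst-Case Inputs

**Lemma 5.3.** Let $Y$ be arbitrary. If $|W|\ge n-41rT$ and $\bar x_j\ge13/20$ for every $j\in W$, then $Y_W$ is $13H$-bounded.

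*Proof.* Write $q_j=q_{y_j}$, and define
$$M=\frac1n\sum_{j\in W}q_j^k,\qquad Q=\frac1n\sum_{j\in W}q_j,\qquad \xi_g=\mathbf 1[S_g\in W]\,q_{S_g},\qquad Q_S=\frac1m\sum_g\xi_g.$$

*Step 1: comparison with subsample variances.* Call $S$ *typical* if at most $s-2T-1$ of its indices lie outside $W$. Conditioned on $S_g=j\in W$, the expected number of such indices is at most $41T$. Since $s\ge300T$, the conditional probability that $S$ is not typical is at most $3/20$. Thus
$$\mathbb E[x_g(S,t)\,\mathbf 1_{S\text{ typical}}\mid S_g=j]\ge1/2\qquad\text{for all }j\in W.$$

Suppose $S$ is typical and the solver succeeds at level $t$. Its output satisfies (4) at level $t+1$. Substitute $a_g=\mathbf 1[S_g\in W]$, for which $h_{t+1}\ge0$. This gives
$$\frac1m\sum_gx_g(S,t)\,q_{S_g}^k\preceq(2HQ_S)^k+\tau_1\|v\|^{2k},\qquad\tau_1=(2T+1)(m+1)^k\tau.$$
The same bound is trivial when the solver fails. Averaging yields
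$$\tfrac12M\preceq(2H)^k\,\mathbb E\,Q_S^k+\tau_1\|v\|^{2k}.\tag{5}$$

*Step 2: comparison with the variance of $W$.* Apply (3) to $Q_S=(Q_S-\xi_g/m)+\xi_g/m$. The two summands are independent, so
$$\mathbb E\,Q_S^k=\frac1m\sum_g\mathbb E[\xi_gQ_S^{k-1}]\preceq eQ\,\mathbb E\,Q_S^{k-1}+(k/m)^{k-1}M.$$
Applying (2) to the first term on the right gives
$$\mathbb E\,Q_S^k\preceq(eQ)^k+k(k/m)^{k-1}M.$$
Since $m\ge8k\lambda$, we have $(2H)^kk(k/m)^{k-1}\le1/4$. Substituting into (5) and absorbing the term in $M$,
$$M\preceq4(2eHQ)^k+4\tau_1\|v\|^{2k}.$$

*Step 3: removing the slack.* Let $\Pi$ be the orthogonal projection onto the span of $\{\hat y_j:j\in W\}$. Replacing $v$ by $\Pi v$ leaves $M$ and $Q$ unchanged.

The matrix of $nQ$ is integral and positive semidefinite. The product of its nonzero eigenvalues is therefore at least $1$, and each is at most $nD4^B$. Hence $\|\Pi v\|^2\preceq\Gamma Q$, where $\Gamma=n(nD4^B)^D$. Choose $\tau$ so that $4\tau_1\Gamma^k\le1$.

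Then $M\preceq5(2eHQ)^k\preceq(13HQ)^k$. Normalizing by $|W|$ instead of $n$ only improves this inequality. ∎

### 5.3 Proof of Theorem 1.2

Run Algorithm 4.2 with the relaxation (4) and the solver of Appendix A. Privacy and the size of $W$ follow from Theorem 4.3. Lemmas 5.3 and 3.4 give the witness guarantee, with parameter $13H/k=52C$. Utility follows from Lemmas 3.4, 5.2 and 4.6. ∎

## 6 Extending Private Mechanisms

*Proof of Theorem 1.3.* Our parameters ensure $41rT\le n/2$. So, except with probability $\delta$, the filter rejects or returns a member of $\mathcal P$.

Fix $i$-adjacent inputs $Y,Y'$ and an output event $E$. Given the view $V=W\setminus\{i\}\ne\bot$, the input to $\mathcal M$ is one of the three pairwise adjacent datasets
$$Y_V=Y'_V,\qquad Y_{V\cup\{i\}},\qquad Y'_{V\cup\{i\}}.$$
Let $\psi(V)$ be the minimum of $\Pr[\mathcal M(A)\in E]$ over those of the three that lie in $\mathcal P$, or $0$ if none does. Put $\psi(\bot)=\mathbf 1[\bot\in E]$. Every one of the three that lies in $\mathcal P$ satisfies
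$$\psi(V)\le\Pr[\mathcal M(A)\in E]\le\min\{1,e^{\epsilon_0}\psi(V)\}+\delta_0.$$
Apply joint privacy to the $[0,1]$-valued function $\min\{1,e^{\epsilon_0}\psi\}$. This gives
$$\begin{aligned}
\Pr_Y[E]&\le\mathbb E_Y\min\{1,e^{\epsilon_0}\psi(V)\}+\delta_0+\delta\\
&\le e^{\epsilon+\epsilon_0}\,\mathbb E_{Y'}\psi(V)+\delta_0+2\delta\\
&\le e^{\epsilon+\epsilon_0}\Pr_{Y'}[E]+\delta_0+7\delta.\qquad∎
\end{aligned}$$

The same proof works for any jointly private filter whose output lies in a class $\mathcal P$, including the filter of Theorem 1.5.

**Lemma 6.1 (Second moments of a witness).** Let $A_W=\frac1n\sum_{j\in W}\hat y_j\hat y_j^\top$, and let $n\ge\widetilde O(d/(\alpha\epsilon)^2)$. There is a mechanism that is $(\epsilon,\delta)$-DP on $\mathcal P$ and, with probability $1-\delta$, outputs $\hat A$ with
$$(1-\alpha)A_W\preceq\hat A\preceq(1+\alpha)A_W.$$

*Proof.* Output the empirical second moment of $N=O((d+\log(1/\delta))/\alpha^2)$ samples from $N(0,A_W)$. Accuracy is standard Gaussian concentration.

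For a member of $\mathcal P$, keeping a single term of the $2k$-th moment shows that
$$\hat y_j\hat y_j^\top/n\preceq\ell A_W,\qquad\ell=O(Hn^{1/k-1})\le O(H/\sqrt n).$$
Once $\ell\le1/2$, adjacent members have matrices with the same range and relative Frobenius distance at most $3\ell$. Now apply Fact 3.2. ∎

*Proof of Corollary 1.6.* Combine Lemma 3.6, Theorem 1.3 and Lemma 6.1. Divide $\hat A$ by its bottom-right entry. Its last column and its Schur complement then give the mean and covariance of $Y_W$ with affine-invariant error $O(\alpha)$.

The clean sample $X$ and the witness $Y_W$ are both certifiably $O(C)$-subgaussian. They are at total variation distance $O(\eta+kr/n)$, so Fact 3.5 compares their parameters. At the stated sample size, the term $kr/n$ and the sampling error of $X$ contribute $O(\alpha)$. Rescale $\alpha$, $\epsilon$ and $\delta$. ∎

## 7 Publishing the Filter

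We now prove Theorem 1.4, up to rescaling $\epsilon$ and $\delta$ by constants.

First release $\hat A$ using Theorem 1.3 and Lemma 6.1 with $\alpha=1/2$. This is the only step that can reject. Let $L=\{y:\hat y\in\mathrm{range}(\hat A)\}$. For $y\in L$, put
$$z(y)=\hat A^{-1/2}\hat y,\qquad\phi(y)=z(y)^{\otimes k}.$$
The vectors $\phi(y)$ lie in a space $\mathcal E$ of symmetric tensors, of dimension at most $D^k$. Write $z_j=z(y_j)$ and $\phi_j=\phi(y_j)$.

### 7.1 A Regularized Dual Program

A symmetric operator $G$ on $\mathcal E$ represents the form $\langle v^{\otimes k},Gv^{\otimes k}\rangle$. Let $\mathcal K$ be the cone of positive semidefinite operators orthogonal to every representation of the zero form. These are the pseudo-moment matrices. The cone contains a positive definite element, namely the Gaussian moment matrix. Its dual cone is therefore exactly the set of operators that represent sums of squares.

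Set
$$\Lambda=(52H)^k,\qquad\kappa=\frac n{\ln(nD^k)},\qquad\theta=\frac1{\kappa D^k},\qquad\rho^2=\frac{\epsilon\kappa}{6\sqrt{J\ln(1.25/\delta)}},$$
where $J=O(\log(n/\delta))$ is sufficiently large. Let $U=\{j:y_j\in L,\ \|\phi_j\|\le\rho\}$.

> **Algorithm 7.1 (Public Filter).**
>
> 1. **Dual Scores:** Find $P\in\mathcal K$ minimizing
> $$F(P)=\frac12\sum_{j\in U}(1-\phi_j^\top P\phi_j)_+^2+2\Lambda n\operatorname{tr}P+\kappa\operatorname{tr}\big(P\ln(P/\theta)-P\big).$$
> 2. **Noise Addition:** For $l=1,\dots,J$, draw $\zeta_l=\sqrt P\,g_l+g'_l/\rho$, where $g_l,g'_l$ are independent standard Gaussians in $\mathcal E$.
> 3. **Output:** Return $L$ and $p(y)=\frac1J\sum_l\langle\zeta_l,\phi(y)\rangle^2$.

The minimizer is positive definite, because the entropy term has infinite slope at singular operators. Put $c_j=\phi_j^\top P\phi_j$. Let $w_j=(1-c_j)_+$ for $j\in U$, and $w_j=0$ otherwise. The gradient at the minimizer is
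$$G=2\Lambda nI+\kappa\ln(P/\theta)-\sum_jw_j\phi_j\phi_j^\top.$$
Optimality says that $\langle G,P'-P\rangle\ge0$ for all $P'\in\mathcal K$. In particular, $G$ represents a sum of squares.

### 7.2 Privacy Analysis

**Lemma 7.2.** For any fixed $\hat A$, the minimizers on adjacent inputs satisfy $\|\sqrt P-\sqrt{P'}\|_F\le\rho/\kappa$.

*Proof.* Let $\Delta=\|\sqrt P-\sqrt{P'}\|_F$. Expand in eigenbases of $P$ and $P'$, and use the scalar inequality $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. This gives
$$\langle P-P',\ln P-\ln P'\rangle\ge4\Delta^2.$$
The two optimality conditions give $\langle G-G',P-P'\rangle\le0$. By convexity, the loss terms of the unchanged points contribute nonnegatively to the left side. If $i$ is the changed index, it follows that
$$4\kappa\Delta^2\le w_i\,\phi_i^\top(P-P')\phi_i+w'_i\,{\phi'_i}^\top(P'-P)\phi'_i.$$
The first term is positive only if $\|\phi_i\|\le\rho$ and $\|\sqrt{P'}\phi_i\|<\|\sqrt P\phi_i\|<1$. Factoring the difference of squares then bounds it by $2\rho\Delta$. The second term is symmetric. Hence $4\kappa\Delta^2\le4\rho\Delta$. ∎

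Use the same $g_l$ on both inputs. Except with probability $\delta$,
$$\sum_l\|(\sqrt P-\sqrt{P'})g_l\|^2\le4J\Delta^2.$$
By Fact 3.1 and the choice of $\rho$, Step 2 is $(\epsilon,2\delta)$-DP. This leaves a factor of two to spare in the bound on $\Delta$. Composition with the release of $\hat A$ proves privacy.

### 7.3 Completing the Proof of Theorem 1.4

Except with probability $2\delta$, if the first stage does not reject, it finds a secret $13H$-bounded set $W_0$ with $\frac12A_{W_0}\preceq\hat A\preceq\frac32A_{W_0}$. This set omits $b\le41rT\le n/2$ points. Therefore
$$\frac1n\sum_{j\in W_0}z_jz_j^\top\succeq\frac23I,\qquad\frac1n\sum_{j\in W_0}\langle z_j,v\rangle^{2k}\preceq\Lambda\|v\|^{2k}.\tag{6}$$
Pairing the second inequality with $P$, and separately averaging it over Gaussian $v$, gives
$$\sum_{j\in W_0}c_j\le\Lambda n\operatorname{tr}P,\qquad\sum_{j\in W_0}\|\phi_j\|^2\le\Lambda nD^k.$$

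**The scores are small.** The entropy term in $F$ is at least $-1$, and $\frac12(1-c)_+^2\ge\frac12-c$. Comparing $F(P)$ with $F(0)=|U|/2$ gives
$$2\Lambda n\operatorname{tr}P\le\sum_{j\in W_0}c_j+\frac b2+1.$$
Hence $\sum_{j\in W_0}c_j\le\Lambda n\operatorname{tr}P\le b/2+1$. In particular $P\preceq I$, so $\kappa\ln(P/\theta)\preceq nI$. Since $G$ represents a sum of squares,
$$\frac1n\sum_jw_j\langle z_j,v\rangle^{2k}\preceq3\Lambda\|v\|^{2k}.\tag{7}$$

**Few points are removed.** Each $\langle\zeta_l,\phi_j\rangle$ is Gaussian with variance $c_j+\|\phi_j\|^2/\rho^2$. With probability $1-\delta$, $p(y_j)$ is within a factor of two of this variance for every $y_j\in L$.

A removed point of $W_0$ therefore has variance greater than $1/8$. So the total number of removed points is at most
$$b+8\left(\frac b2+1+\frac{\Lambda nD^k}{\rho^2}\right)=O(\eta n+kr)+\widetilde O(d^k/\epsilon).$$

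**The remainder is a witness.** A retained point has variance at most $1/2$. It thus lies in $U$ and has $w_j\ge1/2$. By (7),
$$\frac1n\sum_{j\in W}\langle z_j,v\rangle^{2k}\preceq6\Lambda\|v\|^{2k}.$$
Let $\gamma$ be the fraction of points removed. For every unit vector $v$, Hölder's inequality and (6) give
$$\frac1n\sum_{j\in W}\langle z_j,v\rangle^2\ge\frac23-\gamma^{1-1/k}\Lambda^{1/k}\ge\frac12,$$
provided $\eta_0$ is small enough and $n$ is as large as assumed. A nonnegative quadratic form is a sum of squares, so the last two displays show that $Y_W$ is $O(H)$-bounded. Lemma 3.4 finishes the proof. ∎

## References

- [AKT+23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.
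- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv, 2018.
- [BDLS17] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT 2017.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [CCd+23] H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. NeurIPS 2023.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- [DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
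- [DHPT25] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSC+24] E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security 2024.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. 1988.
- [HHRW16] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [HZ18] Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.
- [KMV22] P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.
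- [KPRU14] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
- [KS17] P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv, 2017.
- [LKKO21] X. Liu, W. Kong, S. Kakade, S. Oh. Robust and differentially private mean estimation. NeurIPS 2021.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [SBW24] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. JMLR 2024.
- [SS26] G. Steinke, T. Steinke. Privately estimating black-box statistics. COLT 2026.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Solving the Convex Programs

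Each program below minimizes a convex function over an explicit bounded convex set. The ellipsoid method does this in time polynomial in the size of the program and the number of bits of accuracy [GLS88].

**The relaxation of Theorem 1.5.** Minimize $\|u\|_2^2$ plus $10m(t+1)$ times the constraint violation, over $u\in[0,1]^m$ with $\|u\|_1\le t$, to accuracy $10^{-4}$. Fail if the value found exceeds $t+1$.

If $R_t(Z)$ is nonempty, the minimum is at most $\mathrm{Pot}_t(Z)\le t$. So the solver succeeds and meets its norm bound. Whenever it succeeds, the violation is at most $1/(10m)$, so its output lies in $R_{t+1}(Z)$.

**The relaxation (4).** We first bound the two Gram matrices of any certificate at a level $t\le2T$. Take expectations with $v$ Gaussian and $a$ uniform among Boolean vectors having at most $k$ zeros. On these vectors $h_t\ge1$.

No nonzero element of $V_k$ vanishes almost surely under this distribution. Its moment matrix is therefore positive definite, with rational entries of polynomial bit length. It follows that both Gram matrices have trace at most $2^{(Bnd)^{O(k)}}$.

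Now optimize over $u$ and over positive semidefinite Gram matrices obeying this trace bound. The objective is $\|u\|_2^2$ plus $(t+1)/\tau$ times the $\ell_1$ norm of the coefficient residual in (4). Again fail if the value found exceeds $t+1$. As before, the solver succeeds and meets its norm bound when $R_t(Z)$ is nonempty.

Upon success, the residual has norm at most $\tau$. Each of its monomials is a product $\mu\mu'$ of basis monomials of $V_k$, and $\Theta\pm\mu\mu'\in\mathsf S_k$. The extra slack $\tau\Theta$ at the next level absorbs the residual, so the output lies in $R_{t+1}(Z)$.

**Algorithm 7.1.** The inequality $F(P)\le F(0)$ restricts the search to $\operatorname{tr}P\le1$. Suppose $\widetilde P\in\mathcal K$ has objective gap $g$. By optimality of $P$ and convexity of the other terms, $g/\kappa$ is at least the Bregman divergence of the entropy from $\widetilde P$ to $P$. Expanding in eigenbases as in Lemma 7.2, and using $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, gives
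$$\|\sqrt{\widetilde P}-\sqrt P\|_F^2\le g/\kappa.$$
Choose $g$ so that this distance is at most $10^{-2}\min\{\rho/\kappa,1/\rho\}$. The sensitivity is then at most $2\rho/\kappa$, which Section 7.2 allows. Every variance in Section 7.3 changes by at most $2\%$, which the factor of two there absorbs.
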